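# AN EXACT ASYMPTOTIC CRITERION FOR THE ROBUST EXISTENCE OF EQUILIBRIA WITH UNLIMITED SHORT SALES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider finitely many traders with unlimited short sales in a separable reflexive Banach space. Utilities are continuous, quasiconcave and locally nonsatiated. Preferred sets are weakly asymptotically compact, which is automatic in finite dimensions, and their asymptotic cones may vary with the utility level. We prove that an equilibrium exists if there is no arbitrage at the infinite level, nor at any level where the barrier cones share a nonzero price. When lineality spaces do not vary with the level, this condition is also necessary for existence to survive all changes of the preferred sets by finite Hausdorff distances. It allows arbitrage at the endowments and unbounded gains from trade. Exact criteria for fixed preferences are derived in two special classes.

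2020 *Mathematics Subject Classification.* Primary 91B50; Secondary 49J53, 52A07.

*Key words and phrases.* Asymptotic cone, barrier cone, level set, arbitrage, competitive equilibrium, extreme desirability.

## 1. INTRODUCTION

When short sales are unlimited, a competitive equilibrium may fail to exist. Since Hart [13], the obstruction has been described by asymptotic cones: an arbitrage is a nontrivial family of asymptotic directions of the preferred sets whose sum is zero. Hart, Page [17], Werner [20] and Nielsen [16] obtained equilibria by excluding arbitrage at the endowments. Dana, Le Van and Magnien [9] showed that compactness of the set of individually rational attainable utilities is enough; see also [19], and [5], [6], [8] for infinite dimensions. Won and Yannelis [21] gave a sufficient condition that covers some economies where this set is not compact.

Much less is known about necessity. Absence of arbitrage is necessary when the asymptotic cones are the same at all utility levels and indifference sets contain no half-lines [2], [9], [18], [20]. Chichilnisky [7] proposed limited arbitrage as a necessary and sufficient condition, and Monteiro, Page and Wooders [15] gave a counterexample to equivalences of this kind. The working paper [12] gives a criterion for concave, strictly increasing utilities that are unbounded above; for these the cones are again independent of the level. Luc and Penot [14] studied how the asymptotic cones of level sets move with the level. They applied this to the extreme desirability condition of [18] and called for a treatment in the weak topology. We know of no exact criterion for equilibrium when the cones do move.

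Here we give such a criterion for continuous, quasiconcave, locally nonsatiated utilities on a separable reflexive space, with weakly asymptotically compact preferred sets. Arbitrage has to be excluded only at the infinite level and at the levels where a single nonzero price is bounded below on all the preferred sets. This condition is sufficient for equilibrium. Like the classical no-arbitrage conditions, it is unaffected when each preferred set is changed by a finite Hausdorff distance. If lineality spaces do not vary with the level, it is the weakest sufficient condition with this invariance: whenever it fails, some change of that kind leaves no equilibrium at all.

Section 2 collects properties of weak asymptotic directions of level sets. Sufficiency is proved in Section 3. Section 4 contains the main construction and the characterization (Theorem 4.2). In Section 5 we derive exact criteria for fixed preferences in two special classes, and show by an example that asymptotic cones alone cannot decide existence. The last section discusses the hypotheses.

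## 2. ASYMPTOTIC DIRECTIONS OF PREFERRED SETS

In what follows $X$ is a real separable reflexive Banach space with closed unit ball $B_X$, and $p\cdot x$ is the value of $p\in X^*$ at $x$. The asymptotic cone of a nonempty closed convex set $A$ is $\mathrm{Rec}(A)=\{v:A+v\subseteq A\}$. It contains the direction of every half-line lying in $A$. We use the following terminology.

a) A set is *weakly asymptotically compact* if it contains no sequence $\{x_n\}$ such that $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to0$ weakly. This holds for every set in finite dimensions, and for every set on which an inequality $p\cdot x\ge\|x\|-c$ is satisfied. Related conditions appear in [1], [3].

b) A *utility* is a continuous quasiconcave function $u:X\to\mathbb R$ without local maximizers. Only the order it defines matters, so we assume $\sup u=\infty$. We call $u$ concave if it is so after an increasing continuous change of scale. The *preferred set* $P(t)=\{u\ge t\}$ is the closure of $\{u>t\}$, which is its interior.

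c) A *trader* is a pair $(u,e)$, formed by a utility and an endowment $e\in X$, such that $P(t_0)$ is weakly asymptotically compact, where $t_0:=u(e)$. For $t\in[t_0,\infty)$ we define the asymptotic cone and the barrier cone
$$R(t)=\mathrm{Rec}(P(t)),\qquad D(t)=\{p\in X^*:\ p\text{ is bounded below on }P(t)\}.$$
At the infinite level we put
$$R(\infty)=\bigcap_{t_0\le t<\infty}R(t),\qquad D(\infty)=\{p\in X^*:\ p\ge0\text{ on }R(\infty)\}.$$
The *lineality space* at $t\in[t_0,\infty]$ is $L(t)=R(t)\cap-R(t)$.

d) A trader has *no half-lines* if for every $x\in P(t_0)$ and every nonzero $v\in R(u(x))$ there is $\lambda>0$ with $u(x+\lambda v)>u(x)$. This is a weak form of extreme desirability, in which each direction is tested only at its own level. It implies $L(t_0)=\{0\}$, because $e+L(t_0)$ lies in the boundary of $P(t_0)$.

As $t$ grows, $R(t)$ and $L(t)$ decrease and $D(t)$ increases. Elements of $D(t)$ are nonnegative on $R(t)$ and vanish on $L(t)$. The space $L(t_0)$ is finite dimensional, since otherwise it would contain a weakly null sequence of unit vectors.

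**Lemma 2.1.** *Let $(u,e)$ be a trader, let $t\in[t_0,\infty]$, and let $x_n\in P(t_0)$ satisfy $\liminf u(x_n)\ge t$. Then:*

*i) if $\lambda_n\ge0$, $\lambda_n\to0$ and $\lambda_nx_n\to v$ weakly, then $v\in R(t)$, and $v\ne0$ unless $\|\lambda_nx_n\|\to0$;*

*ii) if $l_n\in L(t)$, then $x_n+l_n\in P(t_0)$ and $\liminf u(x_n+l_n)\ge t$;*

*iii) $R(\infty)\ne L(\infty)$.*

*Proof.* Put $J=[t_0,t)$ if $t>t_0$, and $J=\{t_0\}$ otherwise. We have $R(t)=\bigcap_{s\in J}R(s)$; for finite $t$ this is seen on half-lines issued from a point of $P(t)$. Fix $s\in J$, so that $x_n\in P(s)$ for large $n$. For $a\in P(s)$, the points $(1-\lambda_n)a+\lambda_nx_n$ eventually lie in $P(s)$ and converge weakly to $a+v$. Thus $v\in R(s)$. The rest of i) is weak asymptotic compactness, and ii) follows from $L(t)\subseteq L(s)$.

For iii), take a sequence with $u(x_n)\to\infty$. By ii) we may take it in a closed complement $N$ of $L(\infty)$. Being weakly upper semicontinuous, $u$ is bounded above on bounded sets, so $\|x_n\|\to\infty$. By i), a weak subsequential limit of $x_n/\|x_n\|$ is a nonzero element of $R(\infty)\cap N$. □

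For finite $s\ge t_0$, let $C(s)$ be the closed convex hull of $P(s)\cup\{0\}$. Put $C(\infty)=R(\infty)$.

**Lemma 2.2.** *For every trader:*

*i) if $s$ is finite, then $C(s)=R(s)\cup(0,1]P(s)$, and $C(s)$ is at finite Hausdorff distance from $P(s)$;*

*ii) $\bigcap_{t_0\le r<s}C(r)=C(s)$ for $s\in(t_0,\infty]$, and $(x,s)\mapsto d(x,C(s))$ is continuous on $X\times[t_0,\infty)$;*

*iii) there is $\pi\in X^*$ vanishing on $L(t_0)$ and positive on $R(t_0)\setminus L(t_0)$. For any such $\pi$ and any closed complement $N$ of $L(t_0)$, the sets $\{y\in C(t_0)\cap N:\pi\cdot y\le k\}$ are weakly compact. In particular $\pi\in D(t_0)$.*

*Proof.* Suppose $y=\lim\lambda_nx_n$, where $\lambda_n\in[0,1]$, $\lambda_n\to\lambda$, $x_n\in P(t_0)$ and $\liminf u(x_n)\ge s$. If $\lambda=0$, then $y\in R(s)$ by Lemma 2.1. If $\lambda>0$, then $x_n\to y/\lambda$, so $s$ is finite and $y\in\lambda P(s)$. This gives the two set equalities, the reverse inclusions being clear. Given $a\in P(s)$, a point $\lambda x$ with $x\in P(s)$ is within $\|a\|$ of $\lambda x+(1-\lambda)a\in P(s)$. This completes i).

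The function $d(x,C(s))$ is $1$-Lipschitz in $x$. It is left continuous in $s$ by the intersection formula and the weak compactness of balls. It is right continuous because $\bigcup_{r>s}P(r)$ is dense in $P(s)$.

For iii), take $\pi=\sum2^{-n}q_n$, with $\{q_n\}$ dense in $\{q\in B_{X^*}:q\ge0\text{ on }R(t_0)\}$. If $v\in R(t_0)$ and $\pi\cdot v=0$, all these $q$ vanish at $v$, so $-v\in R(t_0)$ by the bipolar theorem. An unbounded sequence in one of the stated sets would give, by i) and Lemma 2.1, a nonzero $v\in R(t_0)\cap N$ with $\pi\cdot v\le0$, which is impossible. The last claim follows because $C(t_0)$ and $\pi$ are invariant under $L(t_0)$. □

## 3. EXISTENCE OF EQUILIBRIA

An *economy* $\mathcal E$ is a family of traders $(u_i,e_i)$, $i=1,\dots,m$, with associated sets $P_i,R_i,D_i,L_i$. An *allocation* is an $x\in X^m$ with $\sum x_i=\sum e_i$. It is *rational* if $u_i(x_i)\ge u_i(e_i)$ for all $i$.

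A trader $(u,e)$ *demands* $x$ at the price $q\in X^*$ if $x$ maximizes $u$ on $\{y:q\cdot y\le q\cdot e\}$. In that case $q\ne0$, $u(x)\ge u(e)$, and $q\cdot y\ge q\cdot e=q\cdot x$ for all $y\in P(u(x))$, with strict inequality if $u(y)>u(x)$. In particular $q\in D(u(x))$. An *equilibrium* is a price $q$ together with an allocation $x$ such that each trader $i$ demands $x_i$ at $q$.

A *level* is a point $\alpha\in\prod_i[u_i(e_i),\infty]$, and $(\infty,\dots,\infty)$ is the *top level*.

a) An *arbitrage at* $\alpha$ is a family $v_i\in R_i(\alpha_i)$ such that $\sum v_i=0$ and $v_i\notin L_i(\alpha_i)$ for at least one $i$.

b) The level $\alpha$ is *priced* if $\bigcap_iD_i(\alpha_i)\ne\{0\}$.

c) The level $\alpha$ is *approachable* if there are rational allocations $x^n$ with $\liminf u_i(x_i^n)\ge\alpha_i$ for all $i$. An allocation $x$ *attains* $\alpha$ if $u_i(x_i)\ge\alpha_i$ for all $i$.

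**Definition 3.1.** An economy satisfies the *no-priced-arbitrage condition* (NPA) if there is no arbitrage at the top level and none at any priced level.

A finite level is not priced exactly when $\sum P_i(\alpha_i)=X$. The traders can then reach it whatever their total resources are, and (NPA) disregards arbitrage at such a level.

**Lemma 3.2.** *An approachable level at which there is no arbitrage is attained.*

*Proof.* Let $x^n$ approach $\alpha$. Let $N$ be a closed complement in $X^m$ of the finite dimensional space $\Lambda=\{l\in\prod L_i(\alpha_i):\sum l_i=0\}$. By Lemma 2.1 ii) we may assume $x^n\in N$. Suppose $\{x^n\}$ is unbounded. Along a subsequence, $\|x^n\|\to\infty$ and $x^n/\|x^n\|$ converges weakly to some $v\in N$ with $\sum v_i=0$. Lemma 2.1 i) gives $v_i\in R_i(\alpha_i)$ and $v\ne0$. Thus $v\notin\Lambda$, and $v$ is an arbitrage. Hence $\{x^n\}$ is bounded, and any weak subsequential limit attains $\alpha$. □

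The next proof combines three known devices: Bergstrom's enlarged budgets [4], Debreu's restriction of prices to a polar cone [10], and passage to the limit in utilities as in [9]. The cone used here is polar to the cones $R_i(\infty)$. This keeps control of the price for traders whose utility tends to infinity.

**Proposition 3.3.** *Every economy has an approachable level $\alpha$, which is either priced or the top level, such that every allocation attaining $\alpha$ is an equilibrium allocation.*

*Proof.* Let $\{g_k\}$ be a dense sequence in $\bigcup_iR_i(\infty)$. Choose increasing finite dimensional subspaces $X_n$ with dense union such that $g_1,\dots,g_n\in X_n$. Put
$$K_n=\{q\in X_n^*:\|q\|\le1,\ q\cdot g_k\ge0\text{ for }k\le n\},$$
$$\beta_n(q)=\{z\in X_n:\|z\|\le n,\ q\cdot z\le1-\|q\|\}.$$
The compact convex set $\beta_n(q)$ contains $0$, and it contains a point satisfying the last inequality strictly. So $\beta_n$ is continuous on $K_n$. The theorems of Berge and Kakutani give $q_n\in K_n$ and points $z_i^n$ such that $z_i^n$ maximizes $u_i(e_i+\cdot)$ on $\beta_n(q_n)$, while $q_n$ maximizes $q\mapsto q\cdot z^n$ on $K_n$, where $z^n=\sum_iz_i^n$.

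If the latter maximum were positive, we would have $\|q_n\|=1$ and hence $q_n\cdot z^n\le0$, a contradiction. By Farkas' lemma, $-z^n$ is therefore a nonnegative combination of $g_1,\dots,g_n$. Write $-z^n=\sum_iv_i^n$ with $v_i^n\in R_i(\infty)$. Then $x_i^n=e_i+z_i^n+v_i^n$ defines an allocation, and
$$u_i(x_i^n)\ge u_i(e_i+z_i^n)\ge u_i(e_i).$$
Extend $q_n$ to $X$ with the same norm. Along a subsequence, $q_n\to p$ weakly and $u_i(e_i+z_i^n)\to\alpha_i$ for each $i$. The level $\alpha$ is approachable, and $p\in D_i(\infty)$ for all $i$. If $\alpha$ is the top level, no allocation attains it and we are done.

Now let $\alpha_i$ be finite, and let $z\in\bigcup X_n$ satisfy $u_i(e_i+z)>\alpha_i$. Choose $r\in(0,1]$ with $\inf u_i(e_i+z+rB_X)>\alpha_i$. For large $n$, the ball $z+rB_{X_n}$ lies in $nB_{X_n}$ and misses $\beta_n(q_n)$. Hence
$$q_n\cdot z\ge r\|q_n\|+1-\|q_n\|\ge r,$$
and so $p\cdot z>0$. Thus $p\ne0$, and by density $p\cdot y\ge p\cdot e_i$ for all $y\in P_i(\alpha_i)$. This holds for every finite coordinate, so $\alpha$ is priced.

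If an allocation $x$ attains $\alpha$, all $\alpha_i$ are finite and $p\cdot x_i\ge p\cdot e_i$. Summing shows that these are equalities. The set $\{u_i>u_i(x_i)\}$ is an open subset of $P_i(\alpha_i)$, so $p\cdot y>p\cdot e_i$ on it. Thus $(p,x)$ is an equilibrium. □

**Theorem 3.4.** *Every economy satisfying* (NPA) *has an equilibrium.*

*Proof.* There is no arbitrage at the level given by Proposition 3.3. By Lemma 3.2 this level is attained. □

If there is no arbitrage at the level $(u_i(e_i))_i$ and the lineality spaces are constant, there is none at any level. So the classical hypothesis implies (NPA). The example at the end of Section 5 shows that (NPA) is strictly weaker.

## 4. NECESSITY OF THE NO-PRICED-ARBITRAGE CONDITION

Two traders $(u,e)$ and $(u',e)$ are *asymptotically equivalent* if each set $\{u\ge t\}$ with $t\ge u(e)$ is at finite Hausdorff distance from some set $\{u'\ge t'\}$ with $t'\ge u'(e)$, and conversely. The distance may depend on the level. Two economies are asymptotically equivalent if their corresponding traders are. Closed convex sets at finite Hausdorff distance have the same asymptotic cone and the same barrier cone. Hence equivalent economies satisfy (NPA) simultaneously.

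To prove a converse of Theorem 3.4 we have to remove all equilibria, including those far from the level where (NPA) fails. The next lemma does this by controlling a trader's demand at all prices at once.

**Lemma 4.1.** *Let $(u,e)$ be a trader, $t\in[t_0,\infty]$, $p\in D(t)$ with $\|p\|=1$, and $T>0$. Assume that $t=t_0$ or $L(t_0)=L(\infty)$. Then there is an asymptotically equivalent trader $(u',e)$ such that, whenever this trader demands $x$ at a price $q$:*

*i) $p\cdot(x-e)>-1$;*

*ii) either $p\cdot(x-e)\ge T$, or $q$ vanishes on $L(t)$ and is positive on $R(t)\setminus L(t)$.*

*If $(u,e)$ has no half-lines, then $(u',e)$ has none.*

*Proof.* We may assume $t_0=0$. Put $L=L(0)=L(t)$, and take $\pi$ and $N$ as in Lemma 2.2 iii).

*Normalization.* We first arrange that $\pi$ is nonzero and is not a negative multiple of $p$. If $t=0$, it suffices to add a large multiple of $p$ to $\pi$. Otherwise Lemma 2.1 iii) provides $g\in R(\infty)\setminus L$, and the claim follows from $\pi\cdot g>0$ and $p\cdot g\ge0$. Normalize so that $\|\pi\|=1$.

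Some vector is now positive for both $\pi$ and $p$. Translating all the sets $P(s)$ by a large multiple of this vector changes neither their cones nor their classes modulo finite Hausdorff distance. So we may assume
$$\pi\ge1\text{ on }P(0),\qquad\text{and}\qquad p\ge T\text{ on }P(t)\ \text{ if }t<\infty.\tag{1}$$
We form the sets $C(s)$ after this translation. We shall construct $u'$ for the endowment $0$; translation by $e$ then gives the lemma. By (1) and Lemma 2.2 i), $\pi\ge0$ on $C(0)$ with equality only on $L$, and $p\ge0$ on $C(t)$.

*Choice of a moving hyperplane.* The sets
$$Z(s,k)=\{y\in C(s)\cap N:\ \pi\cdot y\le k,\ p\cdot y\le-1/2\}$$
are weakly compact, decrease with $s$ and increase with $k$. Since $Z(0,0)=\emptyset$, there is $\delta\in(0,1/2)$ with $Z(0,2\delta)=\emptyset$.

If $t<\infty$, put $\rho(s)=\delta s/(1+s)$ for $s\ge0$. If $t=\infty$, Lemma 2.2 ii) gives $\bigcap_{s<\infty}Z(s,k)=\emptyset$ for each $k$. We can then choose $0=s_0<s_1<\cdots$ tending to $\infty$ with $Z(s_j,(j+2)\delta)=\emptyset$, and we let $\rho$ be piecewise linear with $\rho(s_j)=j\delta$. In both cases put $\rho(s)=s$ for $s<0$. Using invariance under $L$, we obtain for every finite $s\in[0,t]$:
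$$y\in C(s),\ \ \pi\cdot y\le\rho(s)+\delta\quad\Longrightarrow\quad p\cdot y>-1/2.\tag{2}$$

*Construction of $u'$.* For real $s\le t$, put $s^+=\max(s,0)$ and $F=\max(F_1,F_2)$, where
$$F_1(x,s)=d(x,C(s^+))+\frac\delta2\big(\exp(-\pi\cdot x)-1-\exp(-s)\big),\qquad F_2(x,s)=\rho(s)-\pi\cdot x.$$
By Lemma 2.2 ii), $F$ is continuous. It is convex in $x$ and strictly increasing in $s$. It tends to $-\infty$ as $s\to-\infty$ and, if $t=\infty$, to $\infty$ as $s\to\infty$. Moreover,
$$F(x+v,s)<F(x,s)\qquad\text{for }v\in R(s^+)\setminus L.\tag{3}$$

We have $F_1(\cdot,s)<0$ on $C(s^+)$. Therefore $F(\cdot,s)<0$ on $P(s^+)$ if $t<\infty$, and on $P(s^+)+kg$ for large $k$ if $t=\infty$. In the other direction, $F(x,s)\le0$ bounds $d(x,C(s^+))$, and for $s\ge0$ it gives $d(x,C(s))<\delta$. Hence $Q(s):=\{F(\cdot,s)\le0\}$ is at finite Hausdorff distance from $P(s^+)$.

If $t<\infty$, let $A=\{F(\cdot,t)<0\}$, an open convex set containing $P(t)$. If $t=\infty$, put $A=P(t)=\emptyset$. Define
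$$u'(x)=\begin{cases}\text{the unique }s\le t\text{ with }F(x,s)=0&\text{if }x\notin A,\\[1mm] t+\dfrac{-F(x,t)}{-F(x,t)+d(x,P(t))}&\text{if }x\in A\setminus P(t),\\[3mm] u(x)+1&\text{if }x\in P(t).\end{cases}$$
Each expression is continuous. The first two equal $t$ on the boundary of $A$, and the last two equal $t+1$ on the boundary of $P(t)$. So $u'$ is continuous. Its preferred sets are
$$\{u'\ge s\}=\begin{cases}Q(s)&\text{if }s\le t,\\ \{(1-c)F(\cdot,t)+c\,d(\cdot,P(t))\le0\}&\text{if }s=t+c,\ 0<c<1,\\ P(s-1)&\text{if }s\ge t+1.\end{cases}$$
In the first two lines the set is defined by a convex function that takes negative values, and $u'>s$ wherever that function is negative. It follows that $u'$ is quasiconcave and has no local maximizer. The sets in the second line lie between $P(t)$ and $Q(t)$. Also $u'(0)=0$, because $F(0,0)=0$. Thus $u'$ defines an asymptotically equivalent trader.

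Suppose $s=u'(x)\ge0$ and $x\notin P(t)$. The asymptotic cone of $\{u'\ge s\}$ is $R(\min(s,t))$. By (3), and because $d(\cdot,P(t))$ does not increase along $R(t)$ when $t$ is finite,
$$u'(x+v)>u'(x)\qquad\text{for }v\in R(\min(s,t))\setminus L.\tag{4}$$
Since $u'=u+1$ on $P(t)$, this proves the assertion about half-lines.

*The demand of $(u',0)$.* Let $x$ be demanded at $q$, and put $s=u'(x)\ge0$. If $x\in P(t)$, then $p\cdot x\ge T$ by (1). Otherwise (4) shows that $q$ is positive on $R(t)\setminus L$, and $q$ vanishes on $L$ because it is bounded below on $\{u'\ge s\}$. This is ii).

It remains to prove i). If $x\in A$, then $x$ is within $\delta$ of $C(t)$, so $p\cdot x\ge-\delta>-1$. If $x\notin A$, then $F(x,s)=0$. Suppose $F_2(x,s)<0$. Since $F_1(0,s)<0$, convexity gives $F(\theta x,s)<0$ for $\theta<1$ close to $1$. The point $\theta x$ is then affordable and strictly better than $x$, which is impossible. Hence $\pi\cdot x=\rho(s)$. Choose $y\in C(s)$ with $\|x-y\|\le\delta$. By (2), $p\cdot y>-1/2$, and so $p\cdot x>-1$. □

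We say that an economy has *constant lineality* if $L_i(u_i(e_i))=L_i(\infty)$ for all $i$. This holds when the sets $P_i(u_i(e_i))$ contain no lines, and in particular when the traders have no half-lines.

**Theorem 4.2.** *For an economy $\mathcal E$ with constant lineality, the following are equivalent:*

*i) $\mathcal E$ satisfies* (NPA)*;*

*ii) every economy asymptotically equivalent to $\mathcal E$ has an equilibrium.*

*If the traders of $\mathcal E$ have no half-lines, it is enough in ii) to consider economies with the same property.*

*Proof.* Since (NPA) passes to equivalent economies, Theorem 3.4 shows that i) implies ii).

Suppose (NPA) fails. An equilibrium price belongs to every $D_i(\infty)$. So if the top level is not priced, $\mathcal E$ itself has no equilibrium. In the remaining case there is an arbitrage $(v_i)$ at a priced level $\alpha$. Choose a unit vector $p\in\bigcap D_i(\alpha_i)$, and apply Lemma 4.1 to each trader with $t=\alpha_i$ and $T=m$.

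Assume the resulting economy has an equilibrium $(q,x)$. The $m$ numbers $p\cdot(x_i-e_i)$ exceed $-1$ and have sum zero, so each is smaller than $m$. By Lemma 4.1 ii), $q\cdot v_i\ge0$ for all $i$, with strict inequality when $v_i\notin L_i(\alpha_i)$. This contradicts $\sum v_i=0$. □

The hypothesis on lineality can be removed if the endowments are allowed to improve.

**Corollary 4.3.** *An arbitrary economy $(u_i,e_i)_i$ satisfies* (NPA) *if and only if, for all $e_i'$ with $u_i(e_i')\ge u_i(e_i)$, every economy asymptotically equivalent to $(u_i,e_i')_i$ has an equilibrium.*

*Proof.* Condition (NPA) passes to $(u_i,e_i')_i$, which gives one implication. For the other, we may suppose as above that there is an arbitrage at a priced level $\alpha$. If $\alpha_i$ is finite, choose $e_i'$ with $u_i(e_i')=\alpha_i$. Otherwise choose $u_i(e_i')$ so large that $L_i(u_i(e_i'))=L_i(\infty)$, which is possible because these spaces are nested and finite dimensional. Lemma 4.1 applies to each trader $(u_i,e_i')$, and we conclude as before. □

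The reference to equivalent economies cannot be dropped from Theorem 4.2. On $\mathbb R^2$ take $u_1(\xi,\eta)=\min(\xi,\eta)$, $u_2(\xi,\eta)=\xi$ and $e_1=e_2=0$. No trade is an equilibrium at the price $(1,0)$, although $v_1=-v_2=(0,1)$ is an arbitrage at a priced level. By the theorem, some equivalent economy has no equilibrium. Thus no condition invariant under asymptotic equivalence is necessary and sufficient for every individual economy.

## 5. CRITERIA FOR FIXED PREFERENCES

Call a trader *regular* if
$$R(t)\cap\mathrm{Ker}\,p\subseteq R(\infty)\qquad\text{for all finite }t\ge t_0\text{ and all nonzero }p\in D(t).$$
There are two basic cases. The first is that of constant cones $R(t)$. It includes concave utilities: for $s<t<u(a)$ there is $\theta>0$ with $(1-\theta)a+\theta P(s)\subseteq P(t)$, so both $R$ and $D$ are constant on the finite levels. The second is that in which every nonzero $p\in D(t)$ is positive on $R(t)\setminus\{0\}$. In finite dimensions this means that the preferred sets have neither boundary rays nor asymptotes, that is, they are continuous in the sense of Gale and Klee [11].

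**Theorem 5.1.** *An economy of regular traders has an equilibrium if there is no arbitrage at the top level. If in addition the traders have no half-lines, this condition is necessary and sufficient.*

*Proof.* Let $(v_i)$ be an arbitrage at a level $\alpha$, and let $0\ne p\in\bigcap D_i(\alpha_i)$. The numbers $p\cdot v_i$ are nonnegative with sum zero, so they all vanish. Regularity gives $v_i\in R_i(\infty)$. Since $L_i(\infty)\subseteq L_i(\alpha_i)$, the family $(v_i)$ is an arbitrage at the top level. So the hypothesis implies (NPA), and Theorem 3.4 applies.

If there are no half-lines, an equilibrium price is positive on every $R_i(\infty)\setminus\{0\}$. This excludes arbitrage at the top level. □

In finite dimensions, no further utility can be added to this class if the first assertion is to hold for all endowments.

**Proposition 5.2.** *Let $\dim X<\infty$, and let $(u,e)$ be a trader who is not regular. Then there are an endowment $e_1$ and a concave utility $u_2$ such that the economy formed by $(u,e_1)$ and $(u_2,0)$ has no arbitrage at the top level and no equilibrium.*

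*Proof.* Take a finite $t$, a nonzero $p\in D(t)$ and $v\in R(t)\setminus R(\infty)$ with $p\cdot v=0$. Separate $v$ from $R(\infty)$, and add a small multiple of a functional constructed for $R(\infty)$ as in Lemma 2.2 iii). This gives $p_0$ vanishing on $L(\infty)$, positive on $R(\infty)\setminus L(\infty)$, and such that $p_0\cdot v<0$. The functionals $p$ and $p_0$ are independent. Put
$$u_2(x)=-\exp(-p\cdot x)-\exp(-p_0\cdot x).$$
All its asymptotic cones equal $\{p\ge0,\ p_0\ge0\}$. If $w\in R(\infty)$ and $-w$ lies in this cone, then $w\in L(\infty)$ and $p\cdot w=p_0\cdot w=0$. So there is no arbitrage at the top level.

Let $(q,x)$ be an equilibrium. Then $q$ is a positive multiple of $\nabla u_2(x_2)$, so $q\cdot v<0$. Hence $v\notin R(u(x_1))$, which forces $x_1\in P(t)$. Also $u_2(x_2)\ge-2$ gives $p\cdot x_2>-\log2$. Thus $p\cdot e_1>\inf_{P(t)}p-\log2$, and it suffices to choose $e_1$ violating this inequality. □

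For concave utilities with half-lines, Proposition 3.3 leads to a converse of the theorem of [9].

**Proposition 5.3.** *Let $\dim X<\infty$ and let $u_1,\dots,u_m$ be concave utilities. An equilibrium exists for all endowments if and only if, for all endowments, the set of attained levels is compact.*

*Proof.* Compactness means that every approachable level is attained, so it is sufficient by Proposition 3.3.

Conversely, let rational allocations $x^n$ approach $\alpha$, and put $r=\sum e_i$. Let $D$ be the intersection of the traders' constant barrier cones. Give $X$ a Euclidean structure and let $\Pi$ be the orthogonal projection onto the span of $D$. For $q\in D$, the numbers $q\cdot x_i^n$ are bounded below and have a constant sum, so they are bounded. Along a subsequence, $\Pi x_i^n\to a_i$. The endowments $e_i'=a_i+(r-\Pi r)/m$ have sum $r$. Let $(q,y)$ be an equilibrium for them. Then $q\in D$, so $q\cdot(x_i^n-y_i)\to0$. In the concave scale, the multiplier rule gives $\lambda_i\ge0$ with
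$$u_i(x_i^n)\le u_i(y_i)+\lambda_i\,q\cdot(x_i^n-y_i).$$
Hence $y$ attains $\alpha$. □

We close this section with two economies that have the same asymptotic cones at every level. Let $H\ne\{0\}$ be a separable Hilbert space, $X=H\times\mathbb R$, and $\mu_1=-\mu_2=\mu$ a unit vector of $H$. Let $a$ be an increasing homeomorphism of $\mathbb R$ onto $(0,3/2)$ with $a(0)=1/2$, and put $a(\infty)=3/2$. Define $u_i(x,y)$ as the solution $s$ of
$$y+\langle\mu_i,x\rangle=s+a(s)\,\phi(\|x\|),$$
where $\phi$ is either $\phi_1(r)=r-\log(1+r)$ or $\phi_2(r)=\sqrt{1+r^2}-1$. Take $e_1=e_2=(0,-2)$, so that $u_i(e_i)=-2$.

In both economies the preferred sets are strictly convex and weakly asymptotically compact, and
$$R_i(s)=\{(x,y):y+\langle\mu_i,x\rangle\ge a(s)\|x\|\}.$$
When $\dim H=\infty$ these cones are not locally compact, so asymptotic compactness in norm fails. There is an arbitrage at $(s_1,s_2)$ exactly when $a(s_1)+a(s_2)\le2$, and in particular at the endowments. The utilities of an allocation whose components in $H$ are $x$ and $-x$ satisfy
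$$2\langle\mu,x\rangle-4=s_1+s_2+\big(a(s_1)+a(s_2)\big)\phi(\|x\|).\tag{5}$$
Since $a(s_1)+a(-2)<2$, taking $x=k\mu$ with $k$ large lets the first trader reach any level while the second stays at $-2$. Gains from trade are therefore unbounded.

For finite $s$, the nonzero elements of $D_i(s)$ are the positive multiples of the prices $(q,1)$ with $\|q-\mu_i\|<a(s)$ when $\phi=\phi_1$, and with $\|q-\mu_i\|\le a(s)$ when $\phi=\phi_2$. For $\phi_1$ the traders are regular, and Theorem 5.1 gives an equilibrium. For $\phi_2$, an equilibrium price would lie in $D_1(s_1)\cap D_2(s_2)$. This requires $a(s_1)+a(s_2)\ge2$, and hence $s_1,s_2>0$. Since $\phi_2(r)\ge r-1$, the right side of (5) would be at least $2\|x\|-3$, which is impossible. So the second economy has no equilibrium.

## 6. CONCLUSION

Under constant lineality, robust existence of equilibria is decided by the asymptotic cones and the barrier cones of the preferred sets together. The last example shows that the asymptotic cones alone do not suffice. When lineality varies, we have only Corollary 4.3, in which the endowments may move. We have also assumed throughout that every portfolio is admissible and that preferred sets are weakly asymptotically compact. An exact criterion without these hypotheses remains to be found.

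Our weak asymptotic directions are weak limits of vectors $\lambda x$ with $\lambda\to0$. In Section 3 of [14] it is left open whether, in a topological vector space, the limits of such nets form the cone $\bigcap_V\mathrm{cl\,cone}(A\cap V)$, where $V$ runs over the open sets with bounded complement. For the weak topology of an infinite dimensional $X$ they do not. Indeed, let $A=\{x:p\cdot x=1\}$ with $p\ne0$. Every nonempty relatively weakly open subset of $A$ is unbounded, so that cone contains $A$. The limits of the nets all lie in $\mathrm{Ker}\,p$.
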